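# Near-linear time optimal transport via capped Sinkhorn iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altschuler, Weed and Rigollet proved that matrix scaling followed by rounding solves an $n\times n$ optimal transport problem with costs in $[0,L]$, to additive error $\varepsilon$, in time $O(n^2(L/\varepsilon)^3\log n)$. We give a simpler proof, which also yields the known improvement of the exponent from 3 to 2. The scaling is computed by Sinkhorn iteration with every multiplier capped at a number $\lambda$ slightly above 1. As long as this iteration runs, some entry of the matrix has been multiplied by $\lambda$ at every step, and this fact alone bounds the number of steps.

## 1. Introduction

Optimal transport compares two probability distributions by the least cost of moving one onto the other. Following Cuturi [Cut13], large instances are commonly solved by rescaling the rows and columns of a matrix built from the costs. The main theorem of Altschuler, Weed and Rigollet [AWR17] says that this approach, completed by a rounding step, finds a nearly optimal plan in time nearly linear in the size of the input. This paper proves that theorem from scratch by a more elementary argument.

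**Related work.** The problem is the linear program

$$
\min_{P\in\mathcal U_{r,c}}\langle P,C\rangle,\qquad 
\mathcal U_{r,c}=\{P\in\mathbb R_+^{n\times n}:P\mathbf 1=r,\ P^\top\mathbf 1=c\},
\tag{1}
$$

where $C$ is a nonnegative matrix and $r,c$ are probability vectors with positive entries.

The proof in [AWR17] bounds the number of Sinkhorn steps using a potential function and Pinsker's inequality. Chakrabarty and Khanna [CK21] independently found a similar analysis, and Léger [Lég20] gave one based on mirror descent. Longer potential arguments reduce the dependence on the accuracy from $\varepsilon^{-3}$ to $\varepsilon^{-2}$ [DGK18, LHJ19, LYW23, Pey26]. There are also near-linear algorithms based on network flows [LMR19, LRZ22] or on solvers for positive linear programs [BJKS18, Qua18], some with better dependence on $\varepsilon$.

The work closest to ours is Schmitzer's analysis of an asymmetric variant of Sinkhorn iteration [Sch19, §4.2], which is modeled on Bertsekas's auction algorithm [Ber88]. We compare the arguments in Section 3.2.

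**Our contribution.** The theorem of [AWR17] makes two assertions: any sufficiently accurate scaling rounds to a nearly optimal plan, and such a scaling can be computed quickly. The main simplification is in the second. We cap the row and column multipliers of Sinkhorn iteration at a common value $\lambda>1$, after which convergence follows from looking at a single entry. To our knowledge this iteration and its analysis are new. For the first assertion we keep the idea from [AWR17] of applying the rounding procedure twice, and shorten its execution.

The resulting proof uses no potential function, no Kullback–Leibler divergence and no Pinsker inequality. It also needs neither the entropically penalized program nor the existence of an exact scaling.

The single-entry argument depends on the cap. For completeness, Appendix A recovers the original time bound for the two uncapped routines of [AWR17] by a conventional argument. The proof of the main theorem does not use the appendix.

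**Notation.** We assume $n\ge2$ and $C\ne0$. The vectors of row and column sums of a matrix $B$ are $r(B)$ and $c(B)$. A *line* is a row or a column, and its *target* is the corresponding entry of $r$ or $c$. A *scaling* of $A$ is a matrix $XAY$, where $X$ and $Y$ are diagonal with positive diagonal entries. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. These operations, as well as $\exp$, inequalities and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, are understood entrywise. Finally,

$$
\operatorname{dist}(B)=\|r(B)-r\|_1+\|c(B)-c\|_1 .
$$

## 2. Optimal transport by scaling and rounding

Algorithms 1 and 2 are those of [AWR17], with the same parameters. The subroutine $\mathrm{Proj}(A,\mathcal U_{r,c},\varepsilon')$ may be any procedure that returns a scaling $B$ of $A$ with $\operatorname{dist}(B)\le\varepsilon'$.

> **Algorithm 1.** $\mathrm{ApproxOT}(C,r,c,\varepsilon)$
>
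> 1. Set $\eta=4(\log n)/\varepsilon$, $\ \varepsilon'=\varepsilon/(8\|C\|_\infty)$ and $A=\exp(-\eta C)$.
> 2. Compute $B=\mathrm{Proj}(A,\mathcal U_{r,c},\varepsilon')$.
> 3. Output $\hat P=\mathrm{Round}(B,\mathcal U_{r,c})$.

> **Algorithm 2.** $\mathrm{Round}(F,\mathcal U_{a,b})$
>
> 1. Obtain $F'$ by multiplying each row $i$ of $F$ by $1\wedge\frac{a_i}{r_i(F)}$.
> 2. Obtain $F''$ by multiplying each column $j$ of $F'$ by $1\wedge\frac{b_j}{c_j(F')}$.
> 3. Set $u=a-r(F'')$ and $v=b-c(F'')$.
> 4. Output $G=F''+uv^\top/\|u\|_1$, or $G=F''$ if $u=0$.

**Theorem 1.** *For every $\varepsilon>0$ and every choice of $\mathrm{Proj}$, the output $\hat P$ of Algorithm 1 lies in $\mathcal U_{r,c}$ and satisfies*

$$
\langle\hat P,C\rangle\le\min_{P\in\mathcal U_{r,c}}\langle P,C\rangle+\varepsilon .
$$

*The algorithm takes time $O(n^2+S)$, where $S$ is the time spent in $\mathrm{Proj}$. If $\|C\|_\infty\le L$ and $\varepsilon\le L$, then $\mathrm{Proj}$ can be chosen so that $S$, and hence the total time, is $O(n^2(L/\varepsilon)^2\log n)$.*

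**Remark 1.** Since $L/\varepsilon\ge1$, this contains Theorem 1 of [AWR17], whose bound is $O(n^2(L/\varepsilon)^3\log n)$. The range $\varepsilon\le L$ is implicit there: for larger $\varepsilon$, any feasible plan, such as $rc^\top$, is accurate enough. As in that theorem, time counts arithmetic operations, including exponentials and logarithms, at unit cost.

## 3. Approximate projection with capped multipliers

In this section $A$ is any matrix with positive entries, $s=\|A\|_1$ is their sum, and $\ell$ is the smallest of them.

### 3.1 The capped Sinkhorn algorithm

Classical Sinkhorn iteration [Sin67] alternately rescales all rows and all columns to their targets. We do the same, except that no line may grow by more than a factor $\lambda$ in one step. We stop at the first step in which the cap holds no line back.

> **Algorithm 3.** $\mathrm{CappedSinkhorn}(A,\mathcal U_{r,c},\varepsilon')$
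>
> Set $\lambda=1+\varepsilon'/2$ and $B_{ij}=A_{ij}c_j/s$. For $k=1,2,\dots$:
>
> - If $k$ is odd, multiply each row $i$ of $B$ by $\lambda\wedge\frac{r_i}{r_i(B)}$. If now $r(B)=r$, output $B$ and stop.
> - If $k$ is even, multiply each column $j$ of $B$ by $\lambda\wedge\frac{c_j}{c_j(B)}$. If now $c(B)=c$, output $B$ and stop.

### 3.2 Prior work

The analyses of [AWR17, CK21] have three parts. They bound the initial value of a potential measured against an exact scaling, identify its decrease in one step as a Kullback–Leibler divergence, and apply Pinsker's inequality. The resulting step count is quadratic in $1/\varepsilon'$. To make it linear, [DGK18, LYW23] also bound the oscillation of the dual variables and solve a recurrence for the potential.

Schmitzer [Sch19] obtains a count linear in $1/\varepsilon'$ for a variant with exact row steps and column multipliers capped at 1. He finds a column that is never rescaled and uses it to bound the row scalings. He then shows that a weighted sum of their logarithms rises in each round by at least the unassigned mass.

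Our proof shares with his a principle from the auction algorithm: whatever has been filled stays filled, so a line that is still unfilled has a known history. With a common cap $\lambda>1$, this principle holds for rows and columns simultaneously. The entry where an unfilled row meets an unfilled column is then known exactly, so there is no need to measure progress from step to step.

### 3.3 Analysis of the capped algorithm

**Theorem 2.** *Algorithm 3 stops within $2+\log(s/\ell)/\log\lambda$ steps and outputs a scaling $B$ of $A$ with $\operatorname{dist}(B)\le\varepsilon'$.*

*Proof.* Every iterate is a scaling of $A$. Each step leaves the lines it updates at or below their targets, and the columns also start at or below theirs. The next step multiplies each entry by at most $\lambda$. Hence

$$
c(B)\le\lambda c\ \text{ after each row step},\qquad r(B)\le\lambda r\ \text{ after each column step}.
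\tag{2}
$$

In particular, from step 2 on, every multiplier is at least $1/\lambda$.

It follows that *a line that reaches its target at one of its updates does so at all later ones*. Indeed, the intervening step leaves it with at least $1/\lambda$ times its target, and the cap allows this loss to be restored. So a line that misses its target at some update has missed it at all its earlier updates, and was multiplied by exactly $\lambda$ each time.

Suppose the algorithm is still running after an even step $k$. Then some row $i$ missed its target at step $k-1$, and some column $j$ missed its target at step $k$. Their common entry was multiplied by $\lambda$ in each of the $k$ steps, so

$$
c_j\ \ge\ B_{ij}\ =\ \lambda^kA_{ij}c_j/s\ \ge\ \lambda^k\ell c_j/s .
$$

Thus $\lambda^k\le s/\ell$, which gives the bound on the number of steps.

Finally, suppose the last step is a row step; the other case is symmetric. Then $r(B)=r$, so $c(B)$ and $c$ both sum to 1, and (2) gives

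$$
\operatorname{dist}(B)=2\|(c(B)-c)_+\|_1\le2(\lambda-1)=\varepsilon'. \qquad\blacksquare
$$

## 4. Proof of Theorem 1

Because costs are nonnegative, rounding can raise the cost only through the mass it adds. The following lemma bounds that mass.

**Lemma 1.** *Let $a,b$ be positive vectors with the same sum, and let $F\ge0$ have no zero line. Then $G=\mathrm{Round}(F,\mathcal U_{a,b})$ lies in $\mathcal U_{a,b}$, and*

$$
\langle G-F,C\rangle\le\|C\|_\infty\Big(\|(a-r(F))_+\|_1+\|(c(F)-b)_+\|_1\Big).
$$

*Proof.* We have $F''\le F'\le F$, with $r(F')=a\wedge r(F)$ and $c(F'')=b\wedge c(F')$. So $u$ and $v$ are nonnegative, and both sum to $d=\|a\|_1-\|F''\|_1$. The matrix $G-F''$ is therefore nonnegative, with row sums $u$, column sums $v$ and total mass $d$. This gives $G\in\mathcal U_{a,b}$ and $\langle G-F,C\rangle\le d\|C\|_\infty$. To conclude, write

$$
d=\big(\|a\|_1-\|F'\|_1\big)+\big(\|F'\|_1-\|F''\|_1\big)
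=\|(a-r(F))_+\|_1+\|(c(F')-b)_+\|_1
$$

and use $c(F')\le c(F)$. $\blacksquare$

*Proof of Theorem 1.* **Error analysis.** Lemma 1 gives $\hat P\in\mathcal U_{r,c}$. Every feasible plan has cost in $[0,\|C\|_\infty]$, so we may assume $\varepsilon\le\|C\|_\infty$. Then the mass $m=\|B\|_1$ is at most $1+\varepsilon'\le9/8$.

Let $P^*$ solve (1), and let $Q=\mathrm{Round}(P^*,\mathcal U_{r(B),c(B)})$. Apply Lemma 1 to the rounding of $B$ and to the rounding of $P^*$. The marginal errors enter the two bounds with opposite signs. Since $t_++(-t)_+=|t|$, adding the bounds gives

$$
\langle\hat P-B,C\rangle+\langle Q-P^*,C\rangle\le\|C\|_\infty\operatorname{dist}(B)\le\varepsilon/8 .
\tag{3}
$$

Next put $D_{ij}=\log(m/B_{ij})\ge0$. Since $B=XAY$, we have

$$
D_{ij}=\eta C_{ij}+\log m-\log X_{ii}-\log Y_{jj}.
$$

Every line of $B-Q$ sums to zero, so the last three terms contribute nothing to $\langle B-Q,D\rangle$. Therefore

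$$
\eta\langle B-Q,C\rangle=\langle B-Q,D\rangle\le\langle B,D\rangle
=m\sum_{ij}\frac{B_{ij}}m\log\frac m{B_{ij}}\le m\log n^2 ,
\tag{4}
$$

where the last step is the concavity of the logarithm. Dividing (4) by $\eta$ and adding (3), we get

$$
\langle\hat P-P^*,C\rangle\le\frac{m\varepsilon}2+\frac\varepsilon8<\varepsilon .
$$

**Runtime analysis.** Forming $A$ and rounding take $O(n^2)$ operations, so the total is $O(n^2+S)$. Now suppose $\|C\|_\infty\le L$ and $\varepsilon\le L$, and use Algorithm 3 as $\mathrm{Proj}$. The entries of $A$ lie in $[e^{-\eta L},1]$, so

$$
\log(s/\ell)\le2\log n+\eta L\le6(L/\varepsilon)\log n .
\tag{5}
$$

Also $\log\lambda\ge\log\big(1+\frac{\varepsilon}{16L}\big)\ge\frac{\varepsilon}{32L}$. By Theorem 2 there are at most $2+192(L/\varepsilon)^2\log n$ steps, and each takes $O(n^2)$ operations. $\blacksquare$

## Appendix A. The uncapped algorithms

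The two versions of $\mathrm{Proj}$ in [AWR17] start from $B=A/s$ and run until $\operatorname{dist}(B)\le\varepsilon'$. Sinkhorn alternately rescales all rows and all columns to their targets. Greenkhorn rescales just one line to its target, choosing a line of largest *gain*. The gain of a line with target $a$ and sum $b$ is

$$
\rho(a,b)=b-a+a\log(a/b).
$$

Both routines can be treated at once by the relative entropy argument of [Csi75, AWR17, CK21]. We use $rc^\top$ as the reference matrix in place of an exact scaling. We also replace Pinsker's inequality by the standard Hellinger bound, an alternative discussed in [CK21].

**Proposition 1.** *Let $\tau=\varepsilon'\wedge1$. Sinkhorn and Greenkhorn both stop in time $O(n^2\tau^{-2}\log(s/\ell))$.*

*Proof.* The inequality $\log t\le t-1$ at $t=\sqrt{b/a}$ gives $\rho(a,b)\ge(\sqrt a-\sqrt b)^2$. Hence $\Phi(B)=\sum_{ij}\rho(r_ic_j,B_{ij})$ is nonnegative. Initially,

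$$
\Phi(A/s)=\sum_{ij}r_ic_j\log\frac{r_ic_js}{A_{ij}}\le\log(s/\ell).
$$

Rescaling a line from sum $b$ to its target $a$ changes $\Phi$ by $a-b-a\log(a/b)$. That is, it lowers $\Phi$ by the gain of that line.

Let $p=(r,c)$ and $q=(r(B),c(B))$, viewed in $\mathbb R^{2n}$, and let $h=\|\sqrt p-\sqrt q\|_2$. By the Cauchy–Schwarz and triangle inequalities,

$$
\operatorname{dist}(B)\le h\,\|\sqrt p+\sqrt q\|_2\le h(2\sqrt2+h).
$$

While $\operatorname{dist}(B)>\varepsilon'$, this forces $h>\tau/4$, so the $2n$ gains add up to at least $h^2>\tau^2/16$.

Each Sinkhorn step after the first lowers $\Phi$ by this whole sum, because the lines it does not update have gain zero at the start of the step. It takes $O(n^2)$ time. Each Greenkhorn step lowers $\Phi$ by at least a $1/(2n)$ fraction of the sum, and takes $O(n)$ time if the line sums are maintained. Since $\Phi$ can fall by at most $\log(s/\ell)$ in total, both bounds follow. $\blacksquare$

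When $\|C\|_\infty\le L$ and $\varepsilon\le L$, we have $\tau\ge\varepsilon/(8L)$. By (5), Algorithm 1 with either routine therefore runs in time $O(n^2(L/\varepsilon)^3\log n)$, as in [AWR17].
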